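\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem*{Assmp}{Assumptions}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bV{\mathbf{V}}
\def\bR{\mathbf{R}}
\def\by{\mathbf{y}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\Ind{\mathrm{I}}
\def\Phib{\overline{\Phi}}

\begin{document}

\begin{center}
{\LARGE\bf One Recall Suffices: Identifying Zero-Inflated Copula Deconvolution Models with Bounded Intakes and Correlated Errors\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
Distributions of long-term dietary intake are estimated from replicated 24-hour recalls, because one recall seems to confound variation between people with variation between days. We show that the zero-inflated Gaussian copula model of Sarkar, Pati, Mallick and Carroll, whose identifiability theorem asks for three recalls, can be identified from one. The marginal laws of the intakes and errors, the variance functions, the consumption probabilities and both correlation matrices are all unknown. Besides Lipschitz regularity, we assume that intakes are bounded, with densities of power order at the upper endpoint, that the error scale is positive and increases with intake, and that errors have Weibull-type right tails. One recall then identifies the whole model if each component has a partner whose error is positively correlated with its own. For an episodic component, the two intakes must also be correlated. When both error tails are of Weibull type, as for finite normal mixtures, any nonzero error correlation will do, so almost all correlation matrices qualify. The intake distribution consequently stays identified when errors on different days are arbitrarily dependent. With one recall per subject we also obtain posterior consistency on compact classes under the Kullback--Leibler support condition, and root-$n$ estimation on an open dense subset of smooth finite-dimensional submodels.

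\medskip
\noindent\underline{\bf Some Key Words}: Copula, Density deconvolution, Identifiability, Measurement error, Nutritional epidemiology, Person-specific bias, Zero-inflated data.

\medskip
\noindent\underline{\bf Short/Running Title}: Deconvolution from One Recall

\section{Introduction}

{\bf Problem Statement:}
A 24-hour recall is a vector $\bY$ of reported intakes for one day. The target is the distribution of the vector $\bX$ of long-term average intakes. Recall errors have an unknown law, their spread grows with $\bX$, and they are correlated across the components reported on the same day. Episodically consumed foods also produce exact zeros.

The standard way to separate $\bX$ from the errors is to interview each subject repeatedly and to assume that the errors on different days are independent. This leaves two difficulties. Many surveys have only one recall per subject, and their analysis borrows a variance ratio from another study (Luo et al., 2019). When replicates do exist, a subject's tendency to misreport persists from day to day, and biomarkers are normally needed to tell it apart from true intake (Kipnis et al., 2003). Both difficulties lead to the same question: does the law of a \emph{single} recall determine the law of $\bX$?

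{\bf Existing Results and Their Limitations:}
Sarkar et al.\ (2021) replaced the transformed normal model of Zhang et al.\ (2011) by one with flexible marginals and two Gaussian copulas, one for the intakes and one for the errors. Their identifiability theorem follows Hu and Schennach (2008). It makes no use of the copulas and requires three conditionally independent recalls. For additive errors independent of $\bX$, two replicates suffice under mild conditions (Kotlarski, 1967; Capitao-Miniconi et al., 2024). Roy and Sarkar (2021) proved posterior consistency for the law of the observed replicates in a related heteroscedastic model, and left recovery of the latent density open.

Several results dispense with replicates. Butucea and Matias (2005) and Schwarz and Van Bellegem (2010) take the error law to be known up to scale. Delaigle and Hall (2016) use symmetric errors and an irregular signal. Schennach and Hu (2013) use a regression outcome with an independent error. The closest result is that of Gassiat et al.\ (2022), who identify a light-tailed signal with dependent coordinates when the unknown noise splits into two independent blocks. In all of these the error is additive and independent of the signal. None covers intake-dependent variances or excess zeros, and the last also excludes errors that are correlated across all components.

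{\bf Outline of the Proposed Approach:}
We prove that one recall identifies the model of Sarkar et al.\ (2021), with nonparametric marginals, under the regularity and correlation conditions of Section 2. The main restrictions are bounded intakes, an increasing error scale and Weibull-type error tails. No completeness condition or condition on characteristic functions is imposed.

The source of identification is the correlation between the errors. Since intakes are bounded, a very large recall of one component must come from a very large error. The copula then makes the error of a second component large as well, and nearly deterministic in relative terms. The second recall, divided by a constant that can be computed from the observed law, therefore reveals that subject's error scale.

From there we read off the unknowns at successive orders of the joint tail. First come the error correlation and the error tails, then the intake correlation and the laws of the scales, and then the consumption probabilities. The relation between scale and mean appears last, at an order where the two components interfere with each other. We show that a discrepancy in one component can be hidden only if its error tail is much heavier than that of its partner. This cannot hold in both directions.

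Using extreme observations for identification is an old idea in econometrics (Chamberlain, 1986). Conditioning on one extreme coordinate is the device of Heffernan and Tawn (2004). Tails of randomly scaled variables are studied by Hashorva et al.\ (2010) and Engelke et al.\ (2019), and our Lemma 1 is a calculation of that kind. Those works derive tail behavior from a given mixing law, whereas we recover the whole mixing law from the tails.

{\bf Outline of the Article:}
Section 2 gives the model and the identifiability theorem. Section 3 treats estimation, Section 4 draws the consequences for dietary studies, and Section 5 discusses what remains open. Proofs are in the Appendix.

\section{Deconvolution Models}

\subsection{Latent Variable Framework}

There are $d\ge2$ dietary components. Let $\bZ$ and $\bV$ be centered normal $d$-vectors whose covariances are positive definite correlation matrices $\bR_{X}=(r_{k\ell})$ and $\bR_{\epsilon}=(c_{k\ell})$. Let $U_1,\dots,U_d$ be uniform on $(0,1)$, with $\bZ,\bV,U_1,\dots,U_d$ independent. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Phib=1-\Phi$. One recall $\bY=(Y_1,\dots,Y_d)$ is generated by
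\begin{equation}\label{model}
\begin{gathered}
X_\ell=F_{X,\ell}^{-1}\{\Phi(Z_\ell)\},\qquad
\epsilon_\ell=F_{\epsilon,\ell}^{-1}\{\Phi(V_\ell)\},\qquad
D_\ell=\Ind\{U_\ell\le P_\ell(X_\ell)\},\\
W_\ell=\mu_\ell(X_\ell)+\sigma_\ell(X_\ell)\,\epsilon_\ell,\qquad Y_\ell=D_\ell W_\ell .
\end{gathered}
\end{equation}
Here $P_\ell(x)$ is the probability of reporting consumption. The mean amount on consumption days is $\mu_\ell(x)$, which satisfies $P_\ell(x)\mu_\ell(x)=x$. The error scale is $\sigma_\ell=s_\ell\circ\mu_\ell$, where $s_\ell^2$ is the variance function, defined on the range of $\mu_\ell$. A component is \emph{regular} if $P_\ell\equiv1$ and \emph{episodic} otherwise. This is the model of Sarkar et al.\ (2021), with their independent probit pseudo-errors written as uniform variables. Its parameter is
\[
\theta=\{\bR_X,\ \bR_\epsilon,\ (F_{X,\ell},F_{\epsilon,\ell},P_\ell,s_\ell)_{\ell=1}^d\}.
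\]

We write $f\asymp g$ when $f/g$ stays between two positive constants.

\begin{Assmp}
For each component, with its subscript suppressed:

\noindent{\bf (A1)} $X$ has support $[A,B]$, where $0\le A<B<\infty$. Its density satisfies $f_X\asymp1$ on compact subsets of $(A,B)$, and $f_X(x)\asymp(B-x)^{\kappa-1}$ as $x\uparrow B$, for some $\kappa>0$.

\noindent{\bf (A2)} $P$, $\mu$ and $\sigma$ are Lipschitz on $[A,B]$, the a.e.\ derivative $\sigma'$ is bounded below by a positive constant, and $\sigma(A)>0$. We fix the scale of $\epsilon$ by setting $\sigma(A)=1$.

\noindent{\bf (A3)} $\epsilon$ has mean zero and a continuous distribution function. On some right half-line it has a positive continuous hazard rate, regularly varying with index $\gamma-1$ for some $\gamma>0$.
\end{Assmp}

None of $A$, $B$, $\kappa$, $\gamma$ or the implied constants is known. The \emph{one-sided class} consists of all $\theta$ satisfying (A1)--(A3). The \emph{two-sided class} requires in addition that each $-\epsilon_\ell$ satisfy (A3). Throughout, $\Theta$ denotes either class.

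\subsection{Model Flexibility}

Apart from centering and continuity, (A3) restricts only the right tail. It holds for finite normal mixtures and for centered Laplace, gamma and Weibull laws. It fails for lognormal and Pareto laws. The one-sided class allows errors that are bounded below, so it includes models with nonnegative recalls.

Sarkar et al.\ (2021) use positive spline or truncated normal mixture densities on bounded intervals, probit spline probabilities, positive spline variance functions and finite normal mixture errors. Such a specification lies in the two-sided class whenever $\sigma_\ell'>0$ on $[A_\ell,B_\ell]$ for every $\ell$. This is the only shape restriction that we add. It says that heavier consumers have more variable recalls, which is the pattern they report in their data.

\subsection{Model Identifiability}

Call two distinct components $k$ and $\ell$ \emph{linked} if $c_{k\ell}>0$ when $\Theta$ is the one-sided class, and if $c_{k\ell}\neq0$ when $\Theta$ is the two-sided class. Call $\theta$ \emph{well linked} if
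\begin{itemize}
\item every regular component is linked to some other component, and
\item every episodic component $\ell$ is linked to some $k$ with $r_{k\ell}\ne0$.
\end{itemize}

\begin{Thm}\label{main}
Let $\theta\in\Theta$ be well linked, and let $\theta^*\in\Theta$ be arbitrary. If every pair $(Y_k,Y_\ell)$ from a single recall has the same law under $\theta$ and $\theta^*$, then $\theta=\theta^*$. In particular, one recall identifies the joint density $f_{\bX}$.
\end{Thm}

The proof is in Appendix B. Two components are enough, and both may be episodic. In the two-sided class, the correlation matrices that fail the condition form a Lebesgue null set which does not depend on the marginals. The extra requirement on episodic components is needed, as the next result shows.

\begin{Prop}\label{sharp}
If $\theta\in\Theta$ has an episodic component $\ell$ with $r_{k\ell}=0$ for all $k\ne\ell$, then some $\theta^*\in\Theta$ gives the same law of $\bY$ and a different law of $X_\ell$. Hence, when all pairs are linked, one recall identifies $\theta$ if and only if no episodic intake is independent of all the other intakes.
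\end{Prop}

Two examples explain the roles of dependence and boundedness. First, let $X$ and $X^*$ be different uniform variables with mean one and supports in $(0,\infty)$. Let $T$ be standard exponential, with all three independent. The regular recall $XX^*T$ can be read as intake $X$ with multiplicative error $X^*T$, or as intake $X^*$ with error $XT$. Both readings satisfy (A1)--(A3) with $\gamma=1$. So a component that is independent of all the others need not be identified.

Second, suppose $B=\infty$ were allowed. In a multiplicative model, let both the intakes and the error factors have shifted gamma marginals with mean one. The two vectors could then be interchanged, whatever their correlations.

The proof of Theorem \ref{main} uses large recalls. With the errors used by Sarkar et al.\ (2021), however, a bounded window already determines the parameter.

\begin{Cor}\label{window}
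Let $\theta,\theta^*\in\Theta$ have finite normal mixtures as error marginals, and let $\theta$ be well linked. If their laws of $\bY$ agree on the Borel subsets of $[0,T]^d$ for some $T>0$, then $\theta=\theta^*$.
\end{Cor}

\section{Estimation from One Recall}

Suppose that $n$ independent subjects each give one recall, generated under $\theta_0$. Let $F_\theta$ be the distribution function of $\bY$, and $F_n$ the empirical one. For $\K\subset\Theta$, let $\widehat\theta_n\in\K$ minimize $\|F_n-F_\theta\|_\infty$ to within $1/n$. Let $\varrho(\theta,\theta^*)$ be the Prokhorov distance between the two laws of $(\bX,\bY)$. Convergence in $\varrho$ thus includes weak convergence of the latent intake distribution.

\begin{Thm}\label{est}
(a) Let $\K\subset\Theta$ be $\varrho$-compact, and let $\theta_0\in\K$ be well linked. Then $\varrho(\widehat\theta_n,\theta_0)\to0$ almost surely. Suppose also that the errors in $\K$ have densities, and that a prior on $\K$ gives positive mass to every Kullback--Leibler neighborhood of $F_{\theta_0}$. Then, for every $\delta>0$, the posterior probability of $\{\varrho(\theta,\theta_0)\ge\delta\}$ tends to zero almost surely.

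(b) Let $\omega\mapsto\theta(\omega)$ map an open set $\Omega\subset\R^K$ injectively to well linked points of $\Theta$. Suppose that $\omega\mapsto F_{\theta(\omega)}(\by)$ is continuously differentiable for every $\by$. Then there is an open dense set $\Omega_0\subset\Omega$ with the following property. If the true value is $\omega_0\in\Omega_0$, the minimum distance estimator over any compact subset of $\Omega$ containing $\omega_0$ satisfies $\widehat\omega_n-\omega_0=O_p(n^{-1/2})$.
\end{Thm}

The set $\K$ can be infinite-dimensional. For an example, fix the supports and a large $N$, and impose the following for each component.
\begin{itemize}
\item The functions $f_X,P,\mu,\sigma$ are $N$-Lipschitz and bounded by $N$, and $f_X,\mu',\sigma'\ge1/N$. For episodic components, $\min P\le1-1/N$.
\item The error is $\epsilon=e(V)$, with mean zero, $1/N\le e'\le N$, and $e'$ Lipschitz with $|e''(v)|\le N/(1+v^2)$ a.e.
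\end{itemize}
Require also that all eigenvalues of $\bR_X$ and $\bR_\epsilon$ be at least $1/N$. Then $e'$ has positive limits at $\pm\infty$, so both tails satisfy (A3) with $\gamma=2$. The set is compact by the Arzel\`a--Ascoli theorem. On it, $\varrho$-convergence implies $L_1$ convergence of $f_{\bX}$, by Scheff\'e's lemma.

Part (b) applies to well linked quadratic spline and normal mixture specifications with fixed supports, knots and numbers of components, with $\sigma_\ell'>0$, and in coordinates free of redundancy. Indeed, $F_\theta(\by)$ is the integral of $\Pr(\bY\le\by\mid\bZ)$ against a normal density. The integrand is continuously differentiable in the parameters, with derivatives locally bounded uniformly in $\bZ$, because the splines are $C^1$ and the marginal intake densities are bounded below.

\section{Applications in Nutritional Epidemiology}

Under the conditions of Theorem \ref{main}, a single-day survey determines the joint law of $(\bX,\bY)$ without an external variance ratio. It therefore determines the distribution of energy-adjusted intakes, that of any diet score computed from $\bX$, and the calibration function $\E(\bX\mid\bY)$.

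The theorem also matters when replicates are available, since it uses no relation between them. Suppose that recalls $j=1,\dots,m$ share $\bX$ and that each follows (\ref{model}) with the same $\theta$. Let $\bX$, the array of errors $(\epsilon_{\ell,j})$ and the individual $U_{\ell,j}$ be independent. Errors on different days may depend on one another in any way.

\begin{Cor}\label{serial}
In this model, every well linked $\theta\in\Theta$ is identified. If the errors have finite variances, their covariances across days $j\ne j'$ are identified by
\begin{equation}\label{cov}
\mathrm{cov}(\epsilon_{k,j},\epsilon_{\ell,j'})
=\frac{\E(Y_{k,j}Y_{\ell,j'})-\E(X_kX_\ell)}
{\E\{P_k(X_k)\sigma_k(X_k)P_\ell(X_\ell)\sigma_\ell(X_\ell)\}} .
\end{equation}
If, in addition, $(\bV_1,\dots,\bV_m)$ is jointly normal, its whole correlation matrix is identified.
\end{Cor}

For example, let $\bV_j$ be the sum of a normal person-specific reporting effect and an independent normal day effect. With finite error variances, two recalls identify the covariance matrix of the reporting effect separately from the law of true intake, without a biomarker. Zero error correlation across days thus becomes a restriction that the observed law can refute. Bias related to intake itself is not covered, because the model retains $\E(\bY\mid\bX)=\bX$.

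\section{Discussion}

{\bf Summary:}
Under (A1)--(A3), correlation among the components of one recall can do the identifying work usually assigned to replication. The copulas, introduced by Sarkar et al.\ (2021) to allow flexible marginals, reduce the number of recalls needed from their three to one.

{\bf Limitations:}
The argument relies on the Gaussian form of both copulas, and on errors being unbounded while intakes are not. We prove no nonparametric rate and no robustness to misspecification. The expansions in the proof converge very slowly, and the constants in Theorem \ref{est}(b) may be large. The results therefore give no reason to stop collecting replicates.

{\bf Methodological Extensions:}
Three cases are not settled here: independent errors with correlated intakes, error scales that are not increasing or that vanish at the lowest intake, and lognormal or heavier error tails.

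\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Supplementary Results}

{\bf A reduced form.}
For one component, put $S=\sigma(X)$, $b=\sigma(B)$, $\eta=\mu(A)+\epsilon$, $p=P\circ\sigma^{-1}$ and $g(y)=\mu\{\sigma^{-1}(y)\}-y\mu(A)$. Then
\[
W=g(S)+S\eta,\qquad D=\Ind\{U\le p(S)\}.
\]
Let $F_S$ and $G$ be the distribution functions of $S$ and $\eta$. The \emph{reduced form} $(F_S,p,g,G)$ determines all parameters of the component, since
\begin{equation}\label{back}
\mu\{\sigma^{-1}(y)\}=g(y)+y\E\eta,\qquad
\sigma^{-1}(y)=p(y)\{g(y)+y\E\eta\},\qquad \epsilon=\eta-\E\eta .
\end{equation}
As $\sigma$ is bi-Lipschitz, the reduced form has the following properties. Lemmas 1--4 and Proposition \ref{pair} use only these.
\begin{itemize}
\item[(R1)] $S$ satisfies (A1) on $[1,b]$, with exponent $\kappa$.
\item[(R2)] $p$ and $g$ are Lipschitz, $g(1)=0$, and $0<p\le1$ on $(1,b]$.
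\item[(R3)] $G$ is continuous and has a hazard rate $\lambda$ as in (A3).
\end{itemize}

Put $H=\Phi^{-1}\circ G$, $e=G^{-1}\circ\Phi$ and $z=\Phi^{-1}\circ F_S$, so that $\eta=e(V)$ and $Z=z(S)$. We use two standard facts on regular variation (Bingham et al., 1987, Section 1.5). The convergence $\lambda(xu)/\lambda(u)\to x^{\gamma-1}$ is locally uniform in $x>0$, and $-\log\{1-G(u)\}\sim u\lambda(u)/\gamma$. With Mills' ratio and $H'=\lambda\Phib(H)/\phi(H)$, they give, at infinity,
\begin{equation}\label{rv}
u\lambda(u)\sim\gamma H^2(u)/2,\qquad uH'(u)/H(u)\to\gamma/2,\qquad ve'(v)/e(v)\to2/\gamma .
\end{equation}
By (R1), $z$ is bi-Lipschitz on compact subsets of $(1,b)$, and $\Phib\{z(b-\delta)\}\asymp\delta^\kappa$. Hence
\begin{equation}\label{zed}
z^2+2\log z=2\kappa\log(1/\delta)+O(1)\qquad\text{whenever } z=z(b-\delta)\ge1 .
\end{equation}

{\bf Notation for a pair.}
Consider components 1 and 2. Write $r=r_{12}$, $c=c_{12}$ and $\rho=(1-r^2)^{1/2}$. Limits are as $t\to\infty$, and inequalities are asserted for large $t$. Statements about $y\in(1,b_2)$ are uniform on compact subintervals, almost everywhere in the case of densities. The letter $C$ denotes a large constant, which may depend on the parameters and the subinterval but not on $t$. Define
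\begin{gather*}
E_t=\{Y_1>t\},\qquad L=-2\log\Pr(E_t),\qquad \xi=L(b_1-S_1),\\
u_t(s)=\{t-g_1(s)\}/s,\qquad \alpha=H_1\{u_t(b_1)\},\qquad
k_t=[1-G_1\{u_t(S_1)\}]/\Phib(\alpha).
\end{gather*}
Then $\Pr(E_t\mid S_1,S_2)=\Phib(\alpha)p_1(S_1)k_t$, and $L$ is determined by the observed law. A quantity is \emph{negligible} if it is $O\{L^{-K}\Pr(E_t)\}$ for every $K$.

\begin{Lem}
(i) $\Pr(E_t)\asymp\Phib(\alpha)L^{-\kappa_1}$, $L=\alpha^2+O(\log\alpha)$, $t\lambda_1(t)\asymp L$ and $t=L^{1/\gamma_1+o(1)}$.

(ii) $\exp(-C\xi)\le k_t\le\exp(-\xi/C)$, and $k_t\sim\exp\{-\gamma_1\xi/(2b_1)\}$ uniformly for bounded $\xi$.

(iii) $\Pr(1/2\le\xi\le1)\asymp L^{-\kappa_1}$. For fixed $j,a>0$ and all $K\ge0$,
\[
\E\{(1+\xi)^j\exp(-a\xi)\Ind(\xi\ge K)\}\le\tau(K)L^{-\kappa_1},
\]
where $\tau(K)$ is finite, does not depend on $t$, and tends to zero as $K\to\infty$.
\end{Lem}

\begin{proof}
On $[1,b_1]$ we have $u_t(s)\asymp t$ and $-u_t'(s)=t/s^2+O(1)$ a.e. Also
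\[
-\log k_t=\int_{u_t(b_1)}^{u_t(S_1)}\lambda_1(u)\,du .
\]
By (\ref{rv}), this is of order $t\lambda_1(t)(b_1-S_1)\asymp\alpha^2(b_1-S_1)$. If also $S_1\to b_1$, it is asymptotic to $\gamma_1\alpha^2(b_1-S_1)/(2b_1)$. Now $\Pr(b_1-S_1\le\delta)\asymp\delta^{\kappa_1}$ for $0<\delta\le b_1-1$, and $p_1(b_1)>0$. So $\E\{p_1(S_1)k_t\}\asymp\alpha^{-2\kappa_1}$, and (i) and (ii) follow. The first part of (iii) is the density bound in (R1). For the second, sum the bound $\Pr(\xi\le x)\le C(x/L)^{\kappa_1}$ over unit intervals.
\end{proof}

The conditional density of $S_2$ given $S_1$ is $f(y\mid S_1)=\rho^{-1}\phi[\{z_2(y)-rZ_1\}/\rho]\,z_2'(y)$. Let $\pi_t$ be the conditional density of $S_2$ given $E_t$, and put
\[
\zeta=z_1(b_1-1/L),\qquad \varphi_t(y)=\phi[\{z_2(y)-r\zeta\}/\rho].
\]
By (\ref{zed}), $\zeta^2=2\kappa_1\log L+O(\log\log L)$. Therefore $\varphi_t\ge L^{-C}$, and $\varphi_t$ changes by at most a bounded factor over distances $O(1/\zeta)$.

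Below, $I$ is a nondegenerate compact subinterval of $(1,b_2)$. If $r\ne0$, let $y_I$ be its right endpoint when $r>0$ and its left endpoint when $r<0$. Since $(\log\varphi_t)'=(r\zeta-z_2)z_2'/\rho^2$, for $r\neq0$ we have
\begin{equation}\label{lap}
\int_I\varphi_t(y)\,dy\asymp\varphi_t(y_I)/\zeta,\qquad
\varphi_t(y)=o\{\varphi_t(y_I)\}\ \text{ for fixed } y\in I\setminus\{y_I\}.
\end{equation}

\begin{Lem}
We have $f(y\mid S_1)\le C(1+\xi)^C\varphi_t(y)$ always, and $f(y\mid S_1)\ge\varphi_t(y)/C$ when $1/2\le\xi\le1$. Moreover, with $\bar k=\exp\{-\gamma_1\xi/(2b_1)\}$,
\begin{equation}\label{pit}
\pi_t(y)\sim\E\{\bar k f(y\mid S_1)\}/\E\bar k\asymp\varphi_t(y).
\end{equation}
\end{Lem}

\begin{proof}
The two bounds are immediate if $r=0$. Otherwise, up to a bounded term,
\[
\log\{f(y\mid S_1)/\varphi_t(y)\}=(Z_1-\zeta)\{2rz_2(y)-r^2(Z_1+\zeta)\}/(2\rho^2).
\]
If $\xi\le1$, then $Z_1\ge\zeta$ and the right side is nonpositive. If $Z_1\ge1$, apply (\ref{zed}) to both $Z_1$ and $\zeta$. The differences $Z_1^2-\zeta^2$ and $\log Z_1-\log\zeta$ have the same sign, so
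\[
|Z_1-\zeta|\le|Z_1^2-\zeta^2|\le2\kappa_1|\log\xi|+C .
\]
The log ratio is then at most $C(1+|\log\xi|)$ in absolute value. If $Z_1<1$, then $\xi\asymp L$ and the ratio is at most $L^C$. These three cases give both bounds.

Next, $\pi_t(y)=\E\{p_1(S_1)k_tf(y\mid S_1)\}/\E\{p_1(S_1)k_t\}$. Splitting at a large fixed value of $\xi$ and using Lemma 1(ii)--(iii) gives
\[
\E\{|k_t\,p_1(S_1)/p_1(b_1)-\bar k|\,(1+\xi)^C\}=o(L^{-\kappa_1}).
\]
The bounds just proved and Lemma 1(iii) give $\E\{\bar kf(y\mid S_1)\}\asymp L^{-\kappa_1}\varphi_t(y)$ and $\E\bar k\asymp L^{-\kappa_1}$. This proves (\ref{pit}).
\end{proof}

For $w\in\R$, define
\[
M(w)=\max_{1\le y\le b_2}\frac{w-g_2(y)}{y},\qquad \beta(w)=H_2\{M(w)\},\qquad
\Psi_t(w)=\Pr(E_t,\ Y_2\ne0,\ Y_2\le w).
\]

\begin{Lem}
Fix $w$. If $\beta(w)=-\infty$, then $\Psi_t(w)=0$. Otherwise
\[
-2\log\Psi_t(w)=
\begin{cases}
\{L-2c\beta(w)\sqrt L\}/(1-c^2)+o(\sqrt L), & c>0,\\
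L+o(\sqrt L), & c\le0 .
\end{cases}
\]
\end{Lem}

\begin{proof}
Write $\beta=\beta(w)$. Since $u_t$ is decreasing, $\Psi_t(w)\le\Pr(V_1>\alpha,V_2\le\beta)$. This settles the case $\beta=-\infty$.

Otherwise fix $\delta>0$. By continuity there is an $I$ on which $H_2[\{w-g_2(y)\}/y]\ge\beta-\delta$. Lemmas 1 and 2 give $\Pr(\xi\le1,\ S_2\in I,\ D_1=D_2=1)\ge L^{-C}$. On this event $k_t\ge1/C$. Since $\Phib(\alpha+x)\le\exp(-\alpha x)\Phib(\alpha)$ for $x\ge0$, it follows that $H_1\{u_t(S_1)\}\le\alpha+C/\alpha$ there. The event is independent of $\bV$, so
\[
\Psi_t(w)\ge L^{-C}\Pr(V_1>\alpha+C/\alpha,\ V_2\le\beta-\delta).
\]
For fixed $x$,
\[
\Pr(V_1>a,V_2\le x)=\int_a^\infty\phi(v)\,\Phi\{(x-cv)/\sqrt{1-c^2}\}\,dv .
\]
If $c\le0$, this is of order $\Phib(a)$. If $c>0$, bound it above using the monotonicity of the second factor, and below by integrating over $[a,a+1/a]$. Minus twice its logarithm is then $(a^2-2cxa)/(1-c^2)+O(\log a)$. Use $\alpha^2=L+O(\log L)$ and let $\delta\downarrow0$.
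\end{proof}

When $c>0$, fix $0<\nu<\min(1/2,1/\gamma_2)$ and define
\[
w_t=e_2(c\sqrt L),\qquad \G_t=\{|V_2-c\sqrt L|\le\log L\},\qquad \delta_t=L^{-\nu}.
\]
By (\ref{rv}), $w_t=L^{1/\gamma_2+o(1)}$. The next lemma says that an extreme first recall makes the second recall reveal its own scale.

\begin{Lem}
Let $c>0$. Then $\Pr(E_t\setminus\G_t)$ is negligible. Uniformly on $\G_t$, we have $\eta_2\sim w_t$ and
\begin{equation}\label{reveal}
\max_{1\le s\le b_2}\big|\{g_2(s)+s\eta_2\}/w_t-s\big|\le\delta_t .
\end{equation}
Moreover,
\begin{equation}\label{Q}
Q_t(I):=\Pr(Y_2/w_t\in I\mid E_t)\sim\int_Ip_2(y)\pi_t(y)\,dy .
\end{equation}
\end{Lem}

\begin{proof}
The variable $V_2-cV_1$ is independent of $V_1$ and has variance at most one. Also $E_t\subset\{V_1>\alpha\}$ and $\alpha-\sqrt L\to0$. Thus
\[
\Pr(E_t\setminus\G_t)\le\Phib(\alpha+1)+2\Phib(\alpha)\Phib(\log L-2),
\]
which is negligible by Lemma 1(i). On $\G_t$, (\ref{rv}) gives $\eta_2/w_t=1+O(L^{-1/2}\log L)$. As $g_2$ is bounded, (\ref{reveal}) follows.

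On $\G_t$, therefore, the events $\{Y_2/w_t\in I\}$ and $\{D_2=1,S_2\in I\}$ differ only when $S_2$ is within $\delta_t$ of an endpoint of $I$. By Lemma 2 this has conditional probability $O(\delta_t\max_I\varphi_t)$ given $E_t$. The integral in (\ref{Q}) is the conditional probability of the second event. It is at least $\max_I\varphi_t/(C\zeta)\ge L^{-C}$, and $\delta_t\zeta\to0$.
\end{proof}

\section{Proof of Theorem \ref{main}}

Stars mark objects belonging to the second model.

\begin{Prop}\label{pair}
Suppose that two bivariate models satisfying (R1)--(R3) give the same law of $(Y_1,Y_2)$, and that $c>0$. Then they have the same $c$ and $r$ and, for $\ell=1,2$, the same $g_\ell$, $G_\ell$ and measure $p_\ell\,dF_{S,\ell}$. If $r\ne0$, they also have the same $p_\ell$ and $F_{S,\ell}$.
\end{Prop}

\begin{proof}
Call an object \emph{shared} if it is the same in both models. Every argument below also applies with the two components interchanged.

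\medskip
\noindent{\it Step 1: The error correlation and the error tails.}
The quantities $L$ and $\Psi_t(w)$ are shared. Apply Lemma 3 with $w$ so large that $\beta(w)$ and $\beta^*(w)$ are finite. The leading term gives $c^*=c$. The same lemma, now for arbitrary $w$, shows that
\begin{equation}\label{beta}
H_2\circ M=H_2^*\circ M^*\quad\text{on }\R .
\end{equation}
For large $w$, the maximum defining $M(w)$ is attained at $y=1$, so $M(w)=w=M^*(w)$. Hence $G_2$, and likewise $G_1$, is shared on a right half-line. So $\gamma_1$ and $\gamma_2$ are shared, as are $e_1$, $e_2$, $w_t$ and $Q_t$ for large arguments. By (\ref{rv}), $\sqrt L/H_1(t)\to b_1^{-\gamma_1/2}$. Thus $b_1$, and likewise $b_2$, is shared.

\medskip
\noindent{\it Step 2: The intake correlation and the laws of the scales.}
If $r=0$, then (\ref{Q}) gives $Q_t(I)\to\int_Ip_2\,dF_{S,2}>0$. If $r\ne0$, put $h=(2\log L)^{1/2}$. By (\ref{lap}), (\ref{pit}) and (\ref{Q}),
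\begin{equation}\label{expand}
\log Q_t(I)=-\frac{r^2\kappa_1}{2\rho^2}\,h^2+\frac{r\sqrt{\kappa_1}}{\rho^2}\,z_2(y_I)\,h+o(h).
\end{equation}
So $r=0$ if and only if $r^*=0$, and in that case both measures $p_\ell\,dF_{S,\ell}$ are shared.

Let $r\ne0$. The two coefficients in (\ref{expand}) determine $|r|\sqrt{\kappa_1}/\rho$ and $\mathrm{sign}(r)z_2(y_I)/\rho$. The latter varies with exactly one endpoint of $I$, and which one it is gives the sign of $r$. Hence the function $z_2/\rho$ is shared, and likewise $z_1/\rho$. By (\ref{zed}),
\[
\frac{\sqrt{\kappa_1}}{\rho}=\lim_{\delta\downarrow0}\frac{z_1(b_1-\delta)/\rho}{\{2\log(1/\delta)\}^{1/2}}
\]
is shared. Therefore $r$, $z_1$ and $z_2$ are shared, and with them the law of $(S_1,S_2)$.

\medskip
\noindent{\it Step 3: The consumption probabilities when $r\ne0$.}
The middle expression in (\ref{pit}) is now shared, so $\pi_t\sim\pi_t^*$. By (\ref{Q}), $\int_Ip_2\pi_t\sim\int_Ip_2^*\pi_t$ for every $I$. If $p_2\ne p_2^*$, continuity gives an $I$ on which $p_2/p_2^*$ is bounded away from one, a contradiction. So $p_2$, and likewise $p_1$, is shared.

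\medskip
\noindent{\it Step 4: The functions $g_\ell$.}
When $r=0$, the observed law depends on $(p_\ell,F_{S,\ell})$ only through $p_\ell\,dF_{S,\ell}$. In that case we may replace $(p_\ell^*,F_{S,\ell}^*)$ by $(p_\ell,F_{S,\ell})$ without changing the observed law or losing (R1)--(R3). For every $r$, we can thus construct both models from the same variables $(S_\ell,V_\ell,U_\ell)_{\ell=1,2}$. Then $D_\ell=D_\ell^*$, and $\eta_\ell=\eta_\ell^*$ when $V_\ell$ is large.

\smallskip
(a) \emph{The values $g_1(b_1)$ and $g_1^*(b_1)$ agree.}
Suppose, say, that $g_1-g_1^*$ exceeds a positive constant on $[b_1-\delta,b_1]$. On this interval $u_t^*-u_t\ge1/C$, so
\[
1-G_1(u_t^*)\le\{1-G_1(u_t)\}\exp\{-\lambda_1(t)/C\}.
\]
By Lemma 1, $\lambda_1(t)\ge L^{-C}$, and the range $S_1<b_1-\delta$ contributes negligibly to both $\Pr(E_t)$ and $\Pr(E_t^*)$. Hence $\Pr(E_t)-\Pr(E_t^*)\ge L^{-C}\Pr(E_t)$. This contradicts $\Pr(E_t)=\Pr(E_t^*)$.

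\smallskip
(b) \emph{The effect of changing $g_1$.}
By (a), $\alpha=\alpha^*$. The Lipschitz property gives $|u_t(S_1)-u_t^*(S_1)|\le C\xi/L$. Since $\lambda_1(t)\asymp L/t$, we obtain $|\log k_t-\log k_t^*|\le C\xi/t$, and so
\[
|k_t-k_t^*|\le Ct^{-1}\xi\exp(-\xi/C).
\]
Given $(S_1,S_2)$, the events $E_t$ and $E_t^*$ are nested. Their symmetric difference therefore has conditional probability $\Phib(\alpha)p_1(S_1)|k_t-k_t^*|$. Lemmas 1 and 2 yield
\begin{equation}\label{sym}
\Pr(E_t\triangle E_t^*,\ S_2\in dy)\le Ct^{-1}\Pr(E_t)\,\varphi_t(y)\,dy .
\end{equation}

\smallskip
(c) \emph{The effect of changing $g_2$.}
For fixed $y\in(1,b_2)$, put
\[
J_t(y)=\Pr(E_t,\ Y_2>yw_t)-\Pr(E_t,\ Y_2^*>yw_t).
\]
On $\G_t$, the map $s\mapsto g_2(s)+s\eta_2$ is strictly increasing. So $W_2>yw_t$ if and only if $S_2>a$, where $a$ is a function of $V_2$ and $|a-y|\le\delta_t$ by (\ref{reveal}). Define $a^*$ in the same way. From $g_2(a)+a\eta_2=g_2^*(a^*)+a^*\eta_2$ we get
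\[
a^*-a=\{g_2(y)-g_2^*(y)+o(1)\}/w_t\qquad\text{uniformly on }\G_t .
\]
Conditioning on $(S_1,V_1,V_2,U_1)$ shows that, up to a negligible term,
\[
J_t(y)=\E\Big\{\Ind(E_t\cap\G_t)\int_a^{a^*}p_2(s)f(s\mid S_1)\,ds\Big\}.
\]
By Lemmas 1 and 4, both $\E\{\Ind(E_t)(1+\xi)^C\}$ and $\Pr(E_t\cap\G_t,\ 1/2\le\xi\le1)$ are of order $\Pr(E_t)$. If $g_2(y)\ne g_2^*(y)$, the inner integral has a constant sign. Negligible terms can be absorbed because $\varphi_t/w_t\ge L^{-C}$. The two bounds of Lemma 2 therefore give
\begin{equation}\label{J}
\begin{aligned}
|J_t(y)|&\le C\Pr(E_t)\varphi_t(y)/w_t &&\text{always},\\
|J_t(y)|&\asymp\Pr(E_t)\varphi_t(y)/w_t &&\text{if } g_2(y)\ne g_2^*(y).
\end{aligned}
\end{equation}

\smallskip
(d) \emph{The two effects cannot cancel.}
Equality of the observed laws gives $\Pr(E_t,Y_2>yw_t)=\Pr(E_t^*,Y_2^*>yw_t)$. Equivalently,
\begin{equation}\label{balance}
J_t(y)=\E[\{\Ind(E_t^*)-\Ind(E_t)\}\,\Ind(Y_2^*>yw_t)] .
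\end{equation}
Suppose that $g_2(y_0)\ne g_2^*(y_0)$ for some $y_0\in(1,b_2)$. We claim that
\begin{equation}\label{claim}
g_1\ne g_1^*\qquad\text{and}\qquad e_1(v)/e_2(v)\to0\ \text{ as } v\to\infty .
\end{equation}
If $g_1=g_1^*$, then $E_t=E_t^*$ and $J_t(y_0)=0$, contrary to (\ref{J}). This proves the first assertion.

For the second, first let $r\ne0$. Choose $I$ with $y_I=y_0$, and call its other endpoint $y_1$. By (\ref{lap}) and (\ref{J}),
\[
|J_t(y_0)-J_t(y_1)|\asymp\Pr(E_t)\varphi_t(y_0)/w_t .
\]
By (\ref{balance}), the left side is at most $\Pr(E_t\triangle E_t^*,\ Y_2^*/w_t\in I)$. By Lemma 4 for both models, $S_2$ lies within $\delta_t$ of $I$ on all but a negligible part of this event. So (\ref{sym}) and (\ref{lap}) bound its probability by $C\Pr(E_t)\varphi_t(y_0)/(t\zeta)$. Hence $t/w_t\le C/\zeta\to0$.

Now let $r=0$. The event $\{D_2=1,S_2>y_0\}$ is independent of $E_t$ and of $E_t^*$, which have equal probabilities. Substituting it for $\{Y_2^*>y_0w_t\}$ would make the right side of (\ref{balance}) zero. On $\G_t$ the two events differ only if $|S_2-y_0|\le\delta_t$. So (\ref{sym}) gives $|J_t(y_0)|\le C\delta_t\Pr(E_t)/t$, and (\ref{J}) gives $t/w_t\le C\delta_t\to0$.

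Finally, $t\asymp e_1(\alpha)\sim e_1(\sqrt L)$ and $w_t\asymp e_2(\sqrt L)$, and $L$ tends continuously to infinity with $t$. This proves (\ref{claim}).

Since $g_1\ne g_1^*$, the same argument with the components interchanged gives $e_2(v)/e_1(v)\to0$. This contradicts (\ref{claim}). Therefore $g_2=g_2^*$, and likewise $g_1=g_1^*$.

\medskip
\noindent{\it Step 5: The rest of the error laws.}
The function $M$ is now shared. It is a bijection of $\R$, because its difference quotients lie in $[1/b_2,1]$. By (\ref{beta}), $G_2=G_2^*$ everywhere, and likewise $G_1=G_1^*$.
\end{proof}

We need one more classical fact. Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $r$ and distribution function $\Phi_r$. Let $\psi_1,\psi_2$ be nondecreasing, with $\psi_\ell(Z_\ell)$ square integrable. Then
\begin{equation}\label{mono}
\E\{\psi_1(Z_1)\psi_2(Z_2)\}\ \text{is nondecreasing in $r$, strictly so if neither $\psi_\ell$ is constant.}
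\end{equation}
Indeed, by Hoeffding's identity (Lehmann, 1966) the covariance equals $\iint(\Phi_r-\Phi_0)\,d\psi_1d\psi_2$, and $\partial\Phi_r/\partial r$ is the bivariate normal density (Plackett, 1954).

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{pair} applies to every pair with $c_{k\ell}>0$. In the two-sided class it also applies when $c_{k\ell}<0$. To see this, replace $(Y_k,g_k,\eta_k,V_k)$ by their negatives in both models. This preserves (R1)--(R3) and reverses the sign of $c_{k\ell}$.

Since $\theta$ is well linked, the reduced form of every episodic component is shared. For a regular component, the shared measure $p\,dF_S$ has mass one, so $p^*\equiv1$ and its reduced form is shared too. By (\ref{back}), all the marginal parameters agree. It remains to identify $c$ and $r$ for a pair, say $(1,2)$, that is not linked.

Choose $t_\ell$ so that $H_\ell[\{t_\ell-g_\ell(b_\ell)\}/b_\ell]=a$ for $\ell=1,2$, and let $a\to\infty$. The probability $\Pr(Y_1>t_1,Y_2>t_2)$ is at most $\Pr(\min_\ell V_\ell>a)$. For fixed $\delta>0$, restrict both $S_\ell$ to small fixed neighborhoods of $b_\ell$. By (\ref{rv}), this bounds the probability below by a positive constant times $\Pr\{\min_\ell V_\ell>(1+\delta)a\}$. The Gaussian exponent on the orthant is minimized at its corner, so
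\[
-\log\Pr(Y_1>t_1,Y_2>t_2)\sim a^2/(1+c).
\]
Hence $c$ is shared.

To identify $r$, we first show that $(\log p)'\ge-C$ a.e.\ for each component. If $P(A)>0$, this holds because $P$ is Lipschitz and bounded below. If $P(A)=0$, then $A=0$. Also $\mu(0)>0$, since otherwise $\mu(x)\le Cx$ and $P\ge1/C$. So $\mu$ is bounded below and $(\log P)'=1/x-\mu'/\mu\ge-C$. Composing with $\sigma^{-1}$ gives the claim.

Now fix large $t$ and $K$, and put
\[
\psi_\ell(y,v)=p_\ell(y)\{g_\ell(y)+ye_\ell(v)-t\}_+^K .
\]
Wherever $\psi_\ell>0$, the value $e_\ell(v)$ is large and $\partial_y\log\psi_\ell\ge-C+K/(2b_\ell)>0$. Thus $\psi_\ell(\cdot,v)$ is nondecreasing for every $v$, and nonconstant for large $v$. The moment
\[
\E\{(Y_1-t)_+^K(Y_2-t)_+^K\}=\E\{\psi_1(S_1,V_1)\psi_2(S_2,V_2)\}
\]
is finite by (A3), and all its ingredients other than $r$ are shared. Conditioning on $\bV$ and using (\ref{mono}) shows that it is strictly increasing in $r$. Hence $r$ is shared.
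\end{proof}

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Proposition \ref{sharp}]
Suppress the subscript $\ell$. Since $Z$ is independent of the other intake scores, the law of $\bY$ depends on $(p,F_S)$ only through $p\,dF_S$. Choose $[y_1,y_2]\subset(1,b)$ on which $p<1$, and $y_0\in(y_1,y_2)$. Let $\psi$ be Lipschitz, positive on $(y_1,y_0)$, negative on $(y_0,y_2)$ and zero elsewhere, with $\int\psi\,dF_S=0$. For small $\delta>0$, set
\[
dF_S^*=(1+\delta\psi)\,dF_S,\qquad p^*=p/(1+\delta\psi),
\]
and leave everything else in the reduced form unchanged. The law of $\bY$ is preserved, and $p^*\le1$. By (\ref{back}), $(\sigma^*)^{-1}=\sigma^{-1}/(1+\delta\psi)$. This is increasing and bi-Lipschitz for small $\delta$, so $\theta^*\in\Theta$. At the point $\sigma^{-1}(y_0)=(\sigma^*)^{-1}(y_0)$, the two intake distribution functions take the different values $F_S(y_0)$ and $F_S^*(y_0)$. The final assertion follows from this and Theorem \ref{main}.
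\end{proof}

\begin{proof}[Proof of Corollary \ref{window}]
Every subvector of the errors has a real analytic density, which extends holomorphically to a neighborhood of any compact real set. For each value of $(D_1,\dots,D_d)$, the subdensity of the nonzero recalls is a mixture of such a density over a compact set of locations and positive scales. It is therefore real analytic, and is determined by its values where all its arguments lie in $(0,T)$. So the two laws of $\bY$ coincide, and Theorem \ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
By the definition of the estimator,
\begin{equation}\label{md}
\|F_{\widehat\theta_n}-F_{\theta_0}\|_\infty\le2\|F_n-F_{\theta_0}\|_\infty+1/n .
\end{equation}
The right side tends to zero almost surely and is $O_p(n^{-1/2})$.

(a) The set $\{\theta\in\K:\varrho(\theta,\theta_0)\ge\delta\}$ is compact, and $\theta\mapsto F_\theta$ is weakly continuous. The image of this set is therefore compact. By Theorem \ref{main} it omits $F_{\theta_0}$, so its complement is a weak neighborhood of $F_{\theta_0}$. The first claim follows from (\ref{md}). The second follows from the theorem of Schwartz (1965), which states that under the Kullback--Leibler support condition the posterior probability of each weak neighborhood of the true law tends to one almost surely.

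(b) We use a rank argument in the manner of Rothenberg (1971). Write $F_\omega=F_{\theta(\omega)}$, and let $k(\omega)$ be the dimension of the span of $\{\nabla F_\omega(\by):\by\in\R^d\}$. The set $\Omega_0=\{k=K\}$ is open.

Suppose that $k<K$ throughout a nonempty open set. Take a point of this set at which $k$ has its largest value $k_0$, and choose $\by_1,\dots,\by_{k_0}$ with independent gradients there. Nearby, these gradients span all the others. By the implicit function theorem, there is a nonconstant $C^1$ curve through the point along which every $F_\omega(\by_i)$ is constant. Every $F_\omega(\by)$ is then constant along the curve, contrary to Theorem \ref{main}. So $\Omega_0$ is dense.

For $\omega_0\in\Omega_0$, using $K$ independent gradients gives $\|F_\omega-F_{\omega_0}\|_\infty\ge|\omega-\omega_0|/C$ near $\omega_0$. The left side is lower semicontinuous in $\omega$, and positive for $\omega\ne\omega_0$ by Theorem \ref{main}. With a larger $C$, the inequality thus holds on the whole compact set. Now apply (\ref{md}).
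\end{proof}

\begin{proof}[Proof of Corollary \ref{serial}]
Theorem \ref{main}, applied to the first recall, identifies $\theta$. For $j\ne j'$, condition on $\bX$ and use $P\mu=x$ and $\E\epsilon=0$ to obtain (\ref{cov}). The last assertion follows from (\ref{mono}), applied to the identified functions $F_{\epsilon,k}^{-1}\circ\Phi$ and $F_{\epsilon,\ell}^{-1}\circ\Phi$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 11, 309--340.

Capitao-Miniconi, J., Gassiat, \'E. and Leh\'ericy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

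Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32, 189--218.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society, Series B}, 78, 231--252.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes}, 22, 623--666.

Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50, 303--323.

Hashorva, E., Pakes, A. G. and Tang, Q. (2010). Asymptotics of random contractions. \emph{Insurance: Mathematics and Economics}, 47, 405--414.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values. \emph{Journal of the Royal Statistical Society, Series B}, 66, 497--546.

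Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76, 195--216.

Kipnis, V., Subar, A. F., Midthune, D., et al.\ (2003). Structure of dietary measurement error: results of the OPEN biomarker study. \emph{American Journal of Epidemiology}, 158, 14--21.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20, 69--76.

Lehmann, E. L. (1966). Some concepts of dependence. \emph{Annals of Mathematical Statistics}, 37, 1137--1153.

Luo, H., Dodd, K. W., Arnold, C. D. and Engle-Stone, R. (2019). A new statistical method for estimating usual intakes of nearly-daily consumed foods and nutrients through use of only one 24-hour dietary recall. \emph{Journal of Nutrition}, 149, 1667--1673.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41, 351--360.

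Rothenberg, T. J. (1971). Identification in parametric models. \emph{Econometrica}, 39, 577--591.

Roy, A. and Sarkar, A. (2021). Bayesian semiparametric multivariate density deconvolution via stochastic rotation of replicates. arXiv:2107.06436.

Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2021). Bayesian copula density deconvolution for zero-inflated data in nutritional epidemiology. \emph{Journal of the American Statistical Association}, 116, 1075--1087. arXiv:1912.05084.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association}, 108, 177--186.

Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4, 10--26.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. \emph{Statistics and Probability Letters}, 80, 236--241.

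Zhang, S., Midthune, D., Guenther, P. M., et al.\ (2011). A new multivariate measurement error model with zero-inflated dietary data, and its application to dietary assessment. \emph{Annals of Applied Statistics}, 5, 1456--1487.

\endgroup
\end{document}
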